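# Certification of the Dual Fast Gradient Method over a Parameter Polytope by Finitely Many Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Richter, Jones and Morari bound the iterations of the fast gradient method on the dual of a parametric program with strongly convex quadratic objective. Their bound $i^*_{\min}$ depends on the worst case distance from the initial iterate to a Lagrange multiplier, and their main theorem on this distance needs a premise that can fail. We show that their formula remains valid with approximate multipliers. For affine initializations, the conclusion of their theorem then holds whenever the value function is continuous on the parameter set. For a $p$-dimensional parameter simplex and any closed convex constraint set, we compute a valid bound not exceeding $i^*_{\min}$ from finitely many convex programs. Polytopes are handled by triangulation. For a constant initialization, $2(60(i^*_{\min}+2))^p$ programs per simplex suffice, and the exponent $p$ is optimal for deterministic procedures in a query model. If $i^*_{\min}$ is finite, one further convex program selects an affine initialization whose certified bound is at most the smallest $i^*_{\min}$ over all affine initializations. In contrast, approximating the original distance is NP-hard already for $p=1$.

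**Keywords** Fast Gradient Method · Certification · Parametric Programming · Approximate Multipliers

## 1 Introduction

**Motivation** An embedded solver has a fixed budget of iterations, which must suffice for every input it can receive. Convergence theory expresses this budget through quantities that depend on the unknown solution. Certification therefore needs a second step, in which these quantities are bounded over infinitely many inputs. This paper studies the cost of that step.

**Problem Setup and Previous Work** We consider

$$f^*(b)=\min\Big\{f(x)=\tfrac12x^THx+g^Tx \;\Big|\; Ax=b,\ x\in\mathbb X\Big\},\tag{1}$$

where $H\succ0$, $A\in\mathbb R^{m\times n}$, and $\mathbb X$ is nonempty, closed and convex. The parameter $b$ ranges over a compact convex set $\mathbb B_c$ on which (1) is feasible. The dual is solved by the fast gradient method with step size $1/L$, starting from $\lambda_0(b)=Kb+\hat\lambda_0$.

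Let $h^*(b)$ be the squared distance from $\lambda_0(b)$ to the set of Lagrange multipliers, and let $\Delta_d^2=\sup_{\mathbb B_c}h^*$. Richter et al (2013, Theorem 2) show that dual accuracy $\epsilon$ is reached after $i^*_{\min}=J(\Delta_d)$ iterations, where

$$J(R)=\max\big\{\big\lceil 2R\sqrt{L/\epsilon}-2\big\rceil,\,0\big\}.\tag{2}$$

Their main result, Theorem 3, concerns the structure of $h^*$ for symmetric $K$. It writes $h^*(b)$ as the value of a convex program in which one inequality encodes dual optimality. Its premise is that this inequality has multipliers $\nu^*(b)$ with a finite supremum $\nu_c^*$. Then $h^*$ is convex if $K\succeq\frac{\nu_c^*}{4}I$, and it is a concave quadratic plus a convex function if $K\preceq\frac{\nu_c^*}{4}I$.

The inequality has no Slater point, and Richter et al show that the premise can fail. They ask for an analysis independent of the encoding, for a way to obtain $\nu_c^*$, and for a way to choose the affine initialization.

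**Contribution and Outline** Sections 2 and 3 collect background and definitions. In Section 4 we replace Lagrange multipliers by dual $\delta$-solutions and prove the following.

- Formula (2) remains valid with $\delta=\epsilon/36$ (Theorem 1). The resulting bound never exceeds $i^*_{\min}$ and can be smaller by an arbitrary factor.
- For $\delta>0$, the conclusion of the theorem of Richter et al holds with an explicit constant in place of $\nu_c^*$, provided $f^*$ is continuous on $\mathbb B_c$ (Section 4.1). Continuity is automatic on polytopes and is necessary for certification at all accuracies.
- On a simplex, finitely many convex programs give a valid bound not exceeding $i^*_{\min}$. For $K=0$, their number is bounded in terms of $i^*_{\min}$ and the dimension $p$ of the simplex alone. This is our main result (Theorem 3 in Section 4.2).
- If $\Delta_d<\infty$, the same construction reduces the choice of $(K,\hat\lambda_0)$ to one convex program (Section 4.3).
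- For $K=0$ and fixed $p$, the number of programs has optimal order in a deterministic query model. We also prove hardness results for explicitly given quadratic programs (Section 4.4).

Section 5 discusses limitations.

## 2 Review and Related Work

**Lagrange Relaxation** The dual function is

$$d(\lambda;b)=\hat d(\lambda)-\lambda^Tb,\qquad \hat d(\lambda)=\min_{x\in\mathbb X}f(x)+\lambda^TAx .$$

It is concave in $\lambda$, and $\|AH^{-1/2}\|^2$ is a Lipschitz constant of its gradient (Richter et al 2013, Theorems 1 and 7). Throughout, $L>0$ is any Lipschitz constant of this gradient, for instance the smallest one.

Since $f$ is strongly convex, $f^*$ is closed and is strictly convex on its domain (cf. Rockafellar 1970, Theorem 9.2). Biconjugation gives $\sup_\lambda d(\lambda;b)=f^*(b)$. The set of Lagrange multipliers is $\Lambda^*(b)=-\partial f^*(b)$, and it may be empty.

**Fast Gradient Method** We use the same variant as Richter et al, due to Nesterov (2004, §2.2.1).

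> **Algorithm 2.1** Set $\mu_0=\lambda_0=\lambda_0(b)$ and $\alpha_0=(\sqrt5-1)/2$. For $i=0,1,\dots$ compute
>
> 1. $\lambda_{i+1}=\mu_i+\nabla d(\mu_i;b)/L$,
> 2. $\alpha_{i+1}=\frac{\alpha_i}{2}\big(\sqrt{\alpha_i^2+4}-\alpha_i\big)$ and $\beta_i=\alpha_i(1-\alpha_i)/(\alpha_i^2+\alpha_{i+1})$,
> 3. $\mu_{i+1}=\lambda_{i+1}+\beta_i(\lambda_{i+1}-\lambda_i)$.

**Related Work** Giselsson (2012) bounds multipliers in model predictive control through Slater points, which can overestimate them. For polyhedral problems, Patrinos and Bemporad (2014) obtain a uniform multiplier bound from a program with complementarity constraints.

Ranjan and Stellato (2024) maximize the actual residual of a first-order method over the parameters of a quadratic program. They prove this NP-hard and give semidefinite relaxations. Ranjan et al (2026) solve the problem exactly by mixed-integer programming. Exact verification can certify far fewer iterations than any formula of type (2), but it requires piecewise affine iterations and a combinatorial search. We know of no earlier procedure that is guaranteed to match $i^*_{\min}$ with a number of convex programs independent of $n$, $m$ and $\mathbb X$.

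Several ingredients of our analysis are known.

- Convergence estimates relative to a nonoptimal point appear in Tseng (2008) and Freund and Lu (2018).
- Approximate subdifferentials are more regular than exact ones (Hiriart-Urruty 1980).
- Bemporad and Filippi (2006) interpolate solutions of parametric convex programs over simplices. Giesen et al (2012) prove the order $\epsilon^{-1/2}$ for approximate solution paths, and Blechschmidt et al (2015) treat several parameters.
- Our placement of samples combines the parametrization of Minty (1962) with the projection idea of Dudley (1974) and Bronshtein and Ivanov (1975), from which the order $\epsilon^{-p/2}$ originates.

The additional task here is to bound the distance to the multipliers without overestimating it. Multipliers may be nonunique or absent, and their components orthogonal to $\mathbb B_c$ are not determined by the values of $f^*$ on $\mathbb B_c$.

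## 3 Definitions and Assumptions

**Definition 1 (Dual Gap)** *Let $\Gamma(b,\lambda)=f^*(b)-d(\lambda;b)\ge0$. A dual $\delta$-solution is a point $\lambda$ with $\Gamma(b,\lambda)\le\delta$.*

**Definition 2 (Lower Iteration Bound)** *Given $\epsilon>0$, an integer $k\ge 0$ is a lower iteration bound if Algorithm 2.1 satisfies $\Gamma(b,\lambda_i)\le\epsilon$ for all $i\ge k$ and all $b\in\mathbb B_c$.*

**Definition 3 (Worst Case Distance)** *For $\delta\ge0$, with $\min\emptyset=\infty$, let*

$$h_\delta(b)=\min\{\|\lambda-\lambda_0(b)\|^2\mid\Gamma(b,\lambda)\le\delta\},\qquad \Delta_\delta^2=\sup_{b\in\mathbb B_c}h_\delta(b).\tag{3}$$

Thus $h_0=h^*$ and $\Delta_\delta\le\Delta_0=\Delta_d$. We set $J(\infty)=\infty$.

**Assumption 1** *The set $\mathbb B_c$ is compact and convex, and $f^*$ is finite on it.*

**Assumption 2** *The initialization is $\lambda_0(b)=Kb+\hat\lambda_0$, and Algorithm 2.1 uses exact gradients.*

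We assume neither that Lagrange multipliers exist nor that $K$ is symmetric.

## 4 Obtaining a Computable Lower Iteration Bound

We first need an estimate relative to an arbitrary point. Its proof uses the potential of Beck and Teboulle (2009). The first step needs separate treatment because $\alpha_0\ne1$.

**Lemma 1** *For all $b\in\mathbb B_c$, $u\in\mathbb R^m$ and $i\ge0$,*

$$\sqrt{\Gamma(b,\lambda_i)}\le\sqrt{\Gamma(b,u)}+\frac{5\sqrt L}{3(i+2)}\|u-\lambda_0\|,\tag{4}$$

$$\|\lambda_i-\lambda_0\|\le(i+1)\sqrt{2\Gamma(b,\lambda_0)/L}.\tag{5}$$

*Proof* The function $F=\Gamma(b,\cdot)$ is convex, nonnegative and $L$-smooth, so $\|\nabla F\|^2\le2LF$. With $t_i=1/\alpha_i$ we have $t_0^2-t_0=1$ and $\beta_i=(t_i-1)/t_{i+1}$. For $i\ge1$ we also have $t_i^2-t_i=t_{i-1}^2$ and $(i+2)/2\le t_{i-1}\le i+1$. For $i\ge1$ put

$$w_i=\lambda_{i-1}+t_{i-1}(\lambda_i-\lambda_{i-1}),\qquad E_i=t_{i-1}^2\big(F(\lambda_i)-F(u)\big)+\tfrac L2\|w_i-u\|^2 .$$

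A gradient step satisfies $F(\lambda_{i+1})-F(v)\le\frac L2(\|\mu_i-v\|^2-\|\lambda_{i+1}-v\|^2)$ for every $v$. Take $v=(1-1/t_i)\lambda_i+u/t_i$ and multiply by $t_i^2$. Convexity and the identity $t_i\mu_i-(t_i-1)\lambda_i=w_i$ give $E_{i+1}\le E_i$.

To bound $E_1$, let $r=\lambda_0-u$, $g_0=\nabla F(\lambda_0)$ and $g_u=\nabla F(u)$. By Nesterov (2004, Theorem 2.1.5),

$$F(\lambda_1)-F(u)\le g_0^Tr-\tfrac1{2L}\|g_0\|^2-\tfrac1{2L}\|g_0-g_u\|^2 .$$

Since $w_1-u=r-t_0g_0/L$, it follows that

$$E_1\le\tfrac L2\|r\|^2+g_0^Tr-\tfrac{t_0^2}{2L}\|g_0-g_u\|^2\le\tfrac L2(1+t_0^{-2})\|r\|^2+g_u^Tr .$$

Now $(1+t_0^{-2})/2=(5-\sqrt5)/4<25/36$. Hence, with $t=(i+2)/2\ge1$,

$$F(\lambda_i)\le F(u)+\frac{\sqrt{2LF(u)}\,\|r\|}{t^2}+\frac{25L\|r\|^2}{36t^2}\le\Big(\sqrt{F(u)}+\frac{5\sqrt L\|r\|}{6t}\Big)^2 .$$

For $i=0$ the first inequality follows directly from smoothness. This proves (4).

For $u=\lambda_0$ we have $E_i\le0$, so $\|w_i-\lambda_0\|\le t_{i-1}\sqrt{2F(\lambda_0)/L}$. As $\lambda_i$ is a convex combination of $\lambda_{i-1}$ and $w_i$, induction gives (5). □

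**Theorem 1** *If $\Delta_{\epsilon/36}\le R<\infty$, then $J(R)$ is a lower iteration bound.*

*Proof* In (4), let $u$ be the minimizer in (3) for $\delta=\epsilon/36$. For $i\ge J(R)$, the right hand side is at most $\sqrt\epsilon/6+5\sqrt\epsilon/6$. □

**Remark 1** *The gain over $i^*_{\min}$ is unbounded. Let $\mathbb X$ be the unit disc, $f(x)=\frac12\|x\|^2+x_2$, $A=[1\ \ 0]$ and $\lambda_0\equiv0$. Then*

$$\Gamma(b,\lambda)=\sqrt{1+\lambda^2}+\lambda b-\sqrt{1-b^2},\qquad \lambda^*(b)=-b/\sqrt{1-b^2}.$$

*On $\mathbb B_c=[-\rho,\rho]$ we have $\Delta_0\to\infty$ as $\rho\to1$. Clipping $\lambda^*(b)$ to $[-R,R]$ leaves, by convexity in $b$, a gap of at most $\sqrt{1+R^2}-R\le1/(2R)$. So $\Delta_\delta\le1/(2\delta)$ for all $\rho\le1$.*

### 4.1 Worst Case Distance to an Approximate Multiplier

We first determine when the new distance is finite.

**Lemma 2** *The following are equivalent:*

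1. *$f^*$ is continuous relative to $\mathbb B_c$;*
2. *$\Delta_\delta<\infty$ for all $\delta>0$;*
3. *a lower iteration bound exists for every $\epsilon>0$.*

*They hold if $\mathbb B_c$ is a polytope.*

*Proof* Assume 1. Each $b\in\mathbb B_c$ has a $\lambda$ with $\Gamma(b,\lambda)<\delta$, and this inequality persists on a relative neighborhood of $b$. Compactness gives 2. Theorem 1 shows that 2 implies 3. Under 3, $f^*$ is the uniform limit of the continuous functions $b\mapsto d(\lambda_i(b);b)$, which gives 1. Finally, a closed convex function is continuous relative to any polytope in its domain (Rockafellar 1970, Theorem 10.2). □

The next theorem is the counterpart of Theorem 3 of Richter et al, with their premise now part of the conclusion. Write $K_s=(K+K^T)/2$.

**Theorem 2** *Let $\delta\ge0$, $\eta>0$ and $\Delta_\delta<\infty$, and put $\bar\nu=\Delta_\delta^2/\eta$. For every $b\in\mathbb B_c$, the program defining $h_{\delta+\eta}(b)$ has a Lagrange multiplier in $[0,\bar\nu]$. Moreover, $h_{\delta+\eta}(b)+b^TQb$ is closed and convex on $\mathbb B_c$ whenever*

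$$Q\succeq0\quad\text{and}\quad Q\succeq\bar\nu\big(\tfrac{\bar\nu}4I-K_s\big).$$

*In particular, $h_{\delta+\eta}$ is a concave quadratic plus a closed convex function for every $K$, and it is convex if $K_s\succeq\frac{\bar\nu}4I$.*

*Proof* For $\nu\ge0$ let

$$\psi_\nu(b)=\min_\lambda\ \|\lambda-\lambda_0(b)\|^2+\nu\big(\Gamma(b,\lambda)-\delta-\eta\big).$$

The minimizer defining $h_\delta(b)$ is a Slater point for the program defining $h_{\delta+\eta}(b)$. Hence a multiplier $\nu$ exists. Inserting the Slater point gives

$$0\le h_{\delta+\eta}(b)=\psi_\nu(b)\le\Delta_\delta^2-\nu\eta ,$$

so $\nu\le\bar\nu$. By weak duality, $h_{\delta+\eta}=\max_{0\le\nu\le\bar\nu}\psi_\nu$ on $\mathbb B_c$.

The function $m_\nu(w)=\min_\lambda\|\lambda-w\|^2-\nu\hat d(\lambda)$ is finite and convex. Completing the square, as Richter et al do, yields

$$\psi_\nu(b)=\nu f^*(b)+m_\nu\big(\lambda_0(b)-\tfrac\nu2b\big)+\nu(\hat\lambda_0^Tb-\delta-\eta)-\nu\, b^T\big(\tfrac\nu4I-K_s\big)b .$$

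The inequality $Q\succeq\nu(\frac\nu4I-K_s)$ holds at $\nu=0$ and $\nu=\bar\nu$, and by convexity in $\nu$ it holds in between. So $h_{\delta+\eta}(b)+b^TQb$ is a supremum of closed convex functions. □

**Remark 2** *The tolerance cannot be removed. Let $H=I$, $g=0$, $A=[1\ \ 1]$, $\mathbb X=\{x\mid x_1\ge1\}$, $\mathbb B_c=[1,3]$ and $\lambda_0\equiv0$. Then $h^*(b)=\min\{b-1,b/2\}^2$, whose slope drops from $2$ to $1$ at $b=2$. Adding a quadratic cannot make this function convex. Hence the premise of Richter et al fails here for every admissible encoding of $\Lambda^*(b)$.*

### 4.2 Computation by Finitely Many Convex Programs

Let $\mathbb B_c$ be a simplex of dimension $p\ge1$ with vertices $v_0,\dots,v_p$ and barycenter $\bar v$. Put $V=[v_0\cdots v_p]$ and $D=\max_l\|v_l-\bar v\|$. Let $\Theta\subset\mathbb R^{p+1}$ be the unit simplex, with vertices $e_0,\dots,e_p$, so that $\mathbb B_c=V\Theta$.

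We place a uniform grid on a combination of parameter and multiplier. The sampled parameters then concentrate where the multiplier changes quickly. Fix $\delta\ge0$, $\eta>0$, $\bar\lambda\in\mathbb R^m$ and an integer $s\ge1$, and set

$$q=(p+1)s,\qquad\omega=4\eta(p+1)s^2,\qquad\mathbb Y_s=\{y\in\Theta\mid qy\in\mathbb Z^{p+1}\}.$$

For a *node* $y\in\mathbb Y_s$, let $z^y=2y-\mathbf 1/(p+1)$ and

$$\phi_l^y(\theta,\lambda)=f^*(V\theta)-d(\lambda;v_l)+\bar\lambda^T(V\theta-v_l)+\omega(e_l-\theta)^T(z^y-\theta).\tag{6}$$

This function is closed and jointly convex. Rearranging gives

$$\phi_l^y(\theta,\lambda)=\Gamma(V\theta,\lambda)+(e_l-\theta)^T\big(V^T(\lambda-\bar\lambda)+\omega(z^y-\theta)\big).\tag{7}$$

The *node program* is the convex program

$$\begin{aligned}r^y=\min_{\theta\in\Theta,\ \lambda}\quad&\|\lambda-\lambda_0(V\theta)\|\\ \text{s.t.}\quad&\phi^y_l(\theta,\lambda)\le\delta\quad\text{for } l=0,\dots,p,&&\text{(G)}\\ &\theta_l=0\quad\text{whenever }y_l=0.&&\text{(F)}\end{aligned}$$

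The term $f^*(V\theta)$ can be replaced by $f(x)$ with the constraints $Ax=V\theta$ and $x\in\mathbb X$. The minimum is attained if the program is feasible. Otherwise $r^y=\infty$.

The first lemma shows that feasible points of these programs certify all of $\mathbb B_c$.

**Lemma 3** *Suppose $(\theta^y,\lambda^y)\in\Theta\times\mathbb R^m$ satisfies (G) and (F) for every $y\in\mathbb Y_s$. Then, for every affine initialization,*

$$\Delta_{\delta+\eta}\le\max_y\|\lambda^y-\lambda_0(V\theta^y)\| .$$

*Proof* Triangulate $\Theta$ with vertex set $\mathbb Y_s$ following Freudenthal (1942). In the coordinates $q(y_l+\dots+y_p)$, $l=1,\dots,p$, two vertices of a cell differ by a $0/1$ vector up to sign. Hence each $y_l$ varies by at most $1/q$ on a cell.

Let $\Phi:\Theta\to\Theta$ be affine on each cell, with $\Phi(y)=\theta^y$ at the nodes. It is continuous, and by (F) it maps each face of $\Theta$ into itself. We claim that $\Phi$ is onto. Given $\theta\in\Theta$, consider the closed sets $C_l=\{y\in\Theta\mid\Phi(y)_l\ge\theta_l\}$. If $y$ is supported on an index set $S$, then

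$$\sum_{l\in S}\Phi(y)_l=1\ge\sum_{l\in S}\theta_l ,$$

so $y\in\bigcup_{l\in S}C_l$. By the Knaster–Kuratowski–Mazurkiewicz lemma, the sets $C_l$ have a common point. Its image is $\theta$, because both vectors sum to one.

Thus for any $b=V\theta\in\mathbb B_c$ there are convex weights $\tau_y$, supported on the vertices of one cell, with $\theta=\sum\tau_y\theta^y$. Average (G) over $l$ with weights $\theta_l$. Since $d(\lambda;\cdot)$ is affine, (6) gives

$$f^*(V\theta^y)-d(\lambda^y;b)+\bar\lambda^T(V\theta^y-b)\le\delta+\omega(\theta^y-\theta)^T(z^y-\theta^y).$$

Now average over $y$ with weights $\tau_y$, and let $\tilde\lambda,\tilde z,\tilde y$ be the averages of $\lambda^y,z^y,y$. Convexity of $f^*$, concavity of $d(\cdot;b)$ and $\sum\tau_y(\theta^y-\theta)=0$ yield

$$\begin{aligned}\Gamma(b,\tilde\lambda)&\le\delta+\omega\sum\tau_y\Big[(\theta^y-\theta)^T(z^y-\tilde z)-\|\theta^y-\theta\|^2\Big]\\&\le\delta+\frac\omega4\sum\tau_y\|z^y-\tilde z\|^2\\&=\delta+\omega\sum\tau_y\|y-\tilde y\|^2\ \le\ \delta+\omega\,\frac{p+1}{4q^2}=\delta+\eta .\end{aligned}$$

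The last inequality holds because a random variable with range at most $1/q$ has variance at most $1/(4q^2)$. Finally, $\tilde\lambda-\lambda_0(b)=\sum\tau_y(\lambda^y-\lambda_0(V\theta^y))$, since $\lambda_0$ is affine. □

The second lemma shows that the node programs do not overestimate the distance.

**Lemma 4** *Let $\Delta_\delta<\infty$. For every node, some $(\theta,\lambda)\in\Theta\times\mathbb R^m$ satisfies (G) and $\|\lambda-\lambda_0(V\theta)\|\le\Delta_\delta$. The pair can be chosen to satisfy (F) as well if $\bar\lambda=\lambda_0(\bar v)$ and*

$$D(\Delta_\delta+\|K\|D)\le4\eta s^2.\tag{8}$$

*Proof* Let

$$T(\theta)=\{\lambda\mid\Gamma(V\theta,\lambda)\le\delta,\ \|\lambda-\lambda_0(V\theta)\|\le\Delta_\delta\}.$$

These sets are nonempty and convex, and they lie in one closed ball $B$. The graph of $T$ is closed because $\Gamma$ is lower semicontinuous. Let $\Pi$ be the Euclidean projection onto $\Theta$. By Kakutani's theorem, the map

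$$(\theta,\lambda)\mapsto\big\{\Pi\big(z^y+V^T(\lambda-\bar\lambda)/\omega\big)\big\}\times T(\theta)$$

has a fixed point in $\Theta\times B$. At this point, the projection inequality makes the second term of (7) nonpositive. So (G) holds.

For (F), define $\zeta_l=z_l^y+(v_l-\bar v)^T(\lambda-\bar\lambda)/\omega$. Then $\sum_l\zeta_l=1$. Also $\theta=\Pi(\zeta)$, since adding a multiple of $\mathbf 1$ does not change the projection. Hence $\theta_l=\max\{\zeta_l-\kappa,0\}$ for some $\kappa$, and $1\ge\sum_l(\zeta_l-\kappa)$ shows that $\kappa\ge0$.

We have $\|\lambda-\bar\lambda\|\le\Delta_\delta+\|K\|D$. If $y_l=0$, then (8) gives $\zeta_l\le-\frac1{p+1}+4\eta s^2/\omega=0$. So $\theta_l=0$. □

Condition (8) involves the unknown $\Delta_\delta$, but it suffices to check it with the computed value.

> **Algorithm 4.1** Set $\bar\lambda=\lambda_0(\bar v)$. For $s=1,2,4,\dots$
>
> 1. solve the node programs and set $R=\max_{y\in\mathbb Y_s}r^y$;
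> 2. if $D(R+\|K\|D)\le4\eta s^2$, return $R$.

**Theorem 3** *Let $\mathbb B_c$ be a simplex of dimension $p\ge1$, and let $\delta\ge0$ and $\eta>0$. If $\delta=0$, assume $\Delta_0<\infty$.*

*S1. Algorithm 4.1 returns $R$ with $\Delta_{\delta+\eta}\le R\le\Delta_\delta<\infty$. It solves at most $2(18s^*)^p$ node programs, where*

$$s^*=\max\Big\{1,\sqrt{D(\Delta_\delta+\|K\|D)/(4\eta)}\Big\}.$$

*S2. If $\delta\le\epsilon/72$ and $\eta=\epsilon/36-\delta$, then $J(R)$ is a lower iteration bound, and*

$$J(R)\le J(\Delta_\delta)\le i^*_{\min}.$$

*S3. If in addition $K=0$, the number of node programs is at most*

$$2\big(60(J(\Delta_\delta)+2)\big)^p\le2\big(60(i^*_{\min}+2)\big)^p .$$

*Proof* By Lemma 2 or by assumption, $\Delta_\delta$ is finite. Once $s\ge s^*$, condition (8) holds, Lemma 4 gives $R\le\Delta_\delta$, and the algorithm stops. So the last value of $s$ is less than $2s^*$.

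Lemma 3 gives $R\ge\Delta_{\delta+\eta}$ at termination. If we had $R>\Delta_\delta$, the stopping rule would imply (8), contradicting Lemma 4. Finally,

$$|\mathbb Y_s|=\binom{q+p}{p}\le\big(e(2s+1)\big)^p\le(9s)^p .$$

Summing over the doubling sequence proves S1. Statement S2 follows from Theorem 1.

For S3, each vertex $v_l$ has a dual $\delta$-solution $\lambda$ with $\|\lambda-\hat\lambda_0\|\le\Delta_\delta$. It satisfies $\|v_l-\nabla\hat d(\lambda)\|\le\sqrt{2L\delta}$. Thus all vertices lie within $L\Delta_\delta+\sqrt{2L\delta}$ of $\nabla\hat d(\hat\lambda_0)$, and $D$ is at most twice this number.

Put $k=J(\Delta_\delta)$, so that $\sqrt L\Delta_\delta\le\sqrt\epsilon(k+2)/2$. Then

$$D\Delta_\delta\le\tfrac12\epsilon(k+2)^2+\tfrac16\epsilon(k+2)\le\tfrac7{12}\epsilon(k+2)^2 .$$

Since $4\eta\ge\epsilon/18$, we get $s^*\le\frac{10}3(k+2)$. □

**Remark 3** *For a polytope, apply the algorithm to each simplex of a triangulation and take the largest $R$. The inequalities for $R$ and $J(R)$ are unchanged, and the counts add. By Lemma 3, validity of the certificate needs only feasible points of the node programs. Optimality serves for the comparison with $i^*_{\min}$ and for the count.*

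### 4.3 Choice of the Affine Initialization

For $\delta=0$ and fixed $\bar\lambda$, the sampled parameters do not depend on the initialization.

**Lemma 5** *Let $\delta=0$. If $(\theta,\lambda)\in\Theta\times\mathbb R^m$ satisfies (G), then $\lambda\in\Lambda^*(V\theta)$, and $\theta$ is the unique solution of*

$$\min_{\theta\in\Theta}\ f^*(V\theta)+\bar\lambda^TV\theta+\tfrac\omega2\|\theta-z^y\|^2.\tag{9}$$

*Proof* Averaging (7) with weights $\theta_l$ gives $\Gamma(V\theta,\lambda)=0$, so $-\lambda\in\partial f^*(V\theta)$. By (7), the inequalities (G) are then sufficient optimality conditions for the strongly convex problem (9). □

Suppose $\Delta_0<\infty$. By compactness of $\mathbb B_c$, this property does not depend on the affine initialization. Run Algorithm 4.1 once, with $\delta=0$, $\eta=\epsilon/36$ and any constant initialization.

For each node of the final grid, let $\theta^y$ solve (9) and put $b^y=V\theta^y$. Let $\Lambda^y$ be the set of $\lambda$ for which $(\theta^y,\lambda)$ satisfies (G). All final node programs are feasible. So by Lemma 5, $\theta^y$ satisfies (F) and $\Lambda^y$ is nonempty, closed and convex. Consider the convex program

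$$\inf_{K,\ \hat\lambda_0,\ \lambda^y\in\Lambda^y}\ \max_y\|\lambda^y-Kb^y-\hat\lambda_0\|.\tag{10}$$

**Theorem 4** *Let $\mathbb B_c$ be a simplex and $\Delta_0<\infty$. A feasible point of (10) with value $R$ gives an initialization for which $J(R)$ is a lower iteration bound. For an optimal point, or a sufficiently accurate one if the infimum is not attained,*

$$J(R)\le\min_{K,\hat\lambda_0}\ i^*_{\min}(K,\hat\lambda_0).$$

*Proof* The first claim follows from Lemma 3 and Theorem 1. For the second, take an initialization that minimizes the integer $i^*_{\min}$. Apply the first part of Lemma 4 to it, keeping $\bar\lambda$ and $s$ fixed. By Lemma 5, the resulting pairs have the form $(\theta^y,\lambda^y)$ with $\lambda^y\in\Lambda^y$. They give a feasible point of (10) whose value is at most the distance $\Delta_0$ of this initialization. □

If the multipliers are unique, (10) is a second-order cone program.

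### 4.4 Limits of Certification

#### 4.4.1 Optimality of the Exponent

Consider deterministic procedures that know all data except $\mathbb X$. A *query* specifies a proper closed convex function $\psi$ with domain in $\mathbb B_c$. The answer consists of the minimizer $b$ of $f^*+\psi$, the solution of (1) at $b$, and the whole set $\Lambda^*(b)$.

Solving (1) at a prescribed parameter is a special case. By Lemma 5 and (7), Algorithm 4.1 with $\delta=0$ needs one query per node program. Call a procedure *correct* if it returns a lower iteration bound for every $\mathbb X$ for which Assumption 1 holds and $\Delta_0<\infty$.

**Theorem 5** *For every $p\ge1$ and $0<\epsilon<1/16$, there is an instance with a $p$-dimensional simplex, $\lambda_0\equiv0$ and $i^*_{\min}=\lceil5/\sqrt\epsilon\rceil-2$ on which every correct deterministic procedure makes at least $(i^*_{\min}/20)^p/p!$ queries.*

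*Proof* Write $x=(\xi,\zeta,w)\in\mathbb R^p\times\mathbb R\times\mathbb R$, and take

$$f(x)=\tfrac12\|x\|^2+w,\qquad Ax=(\xi,\zeta),\qquad\mathbb X=\{w\ge\tfrac12\|\xi\|^2\},\qquad L=1 .$$

Let $\mathbb B_c=S\times\{0\}$ with $S=\{\xi\ge0\mid\mathbf 1^T\xi\le1\}$. Then $f^*(\xi,\zeta)=\|\xi\|^2+\|\xi\|^4/8+\zeta^2/2$, so $\Delta_0=5/2$.

Put $q=\lceil1/(4\sqrt\epsilon)\rceil-1$. The closed balls of radius $2\sqrt\epsilon$ around the points of $S\cap q^{-1}\mathbb Z^p$ are disjoint. Their number is

$$\binom{q+p}p\ge\frac{(4\sqrt\epsilon)^{-p}}{p!}\ge\frac{(i^*_{\min}/20)^p}{p!}.$$

Suppose a procedure returns $k$ after fewer queries. Then some ball, with center $c$, contains the $\xi$-part of no answer. For $M>0$, intersect $\mathbb X$ with the halfspace

$$w\ge c^T\xi-\tfrac12\|c\|^2+2\epsilon-M\zeta ,$$

and mark quantities of the new instance by a tilde. The function $\tilde f^*$ is finite everywhere, so $\tilde\Delta_0<\infty$.

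We have $\tilde f^*\ge f^*$. Near any $(\xi,0)$ with $\|\xi-c\|>2\sqrt\epsilon$, the two instances have the same solutions and values. Hence all answers are unchanged, and the procedure again returns $k$.

At $b=(c,0)$ the value $\tilde f^*(b)$ is independent of $M$ and is at least $f^*(b)+2\epsilon$. The point $(c,2\epsilon/M,\frac12\|c\|^2)$ lies in the new constraint set, which gives

$$\tilde\Gamma(b,\lambda)\ge2\epsilon-2\epsilon^2/M^2-2\epsilon\|\lambda\|/M .$$

Since $f\ge0$ on $\mathbb X$, estimate (5) yields $\|\tilde\lambda_k\|\le(k+1)(2\tilde f^*(b))^{1/2}$ for all $M$. For large $M$ we obtain $\tilde\Gamma(b,\tilde\lambda_k)>\epsilon$, so the procedure is not correct. □

#### 4.4.2 Hardness for Explicit Quadratic Programs

A *certification test* receives a rational polyhedral instance with $K=0$ and a parameter simplex, together with $L$, $\epsilon$ and an integer $k$. It must accept if $i^*_{\min}\le k$. It must reject if $k$ is not a lower iteration bound.

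Such a test results from taking $\delta=0$, $\eta=\epsilon/36$ and $s=4(k+2)$, and accepting when $J(\max_yr^y)\le k$. Correctness follows from Theorem 1, Lemmas 3 and 4, and the proof of S3. Each node requires the quadratic program (9), followed by a distance minimization under linear optimality conditions. Both are solvable in polynomial time (Kozlov et al 1979). The test therefore takes time $(36(k+2))^p$ times a polynomial in the input length.

The next theorem limits possible improvements. Its proof combines three known devices: rectifier circuits for satisfiability (Katz et al 2017), iterated tent maps (Telgarsky 2016), and geometric weights that embed a circuit in a quadratic program (Fearnley et al 2025). Kleinert et al (2020) prove related hardness results for multiplier bounds in bilevel programming.

**Theorem 6** *The following hold already for $H=I$, $\mathbb X=\mathbb R^n_+$, $\lambda_0\equiv0$ and $\epsilon=1/4$.*

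1. *For $p=1$, approximating $\Delta_0$ within a factor $2^m$ is NP-hard.*
2. *If $p$ is part of the input, no certification test runs in time polynomial in $k$ and the input length, unless P = NP.*
3. *Under the exponential time hypothesis, there is $\gamma>0$ such that for no fixed $p$ does a test run in time $(k+2)^{\gamma p}$ times a polynomial in the input length.*

*Proof* Take a 3-CNF formula with $M\ge1$ clauses and, after padding, $pr$ variables.

*Construction.* We use $N=pr+M+1$ gates. Gate $j$ has variables $u_j,w_j\ge0$ and the constraint $u_j-w_j=a_j$, where $a_j$ is affine in the earlier variables and in a parameter $\xi\in\mathbb R^p$.

- There are $p$ chains of $r$ gates. The first gate of chain $i$ has $a=\xi_i$. The successor of gate $j$ has $a=4(u_j+w_j)-6$. Each chain gate represents a Boolean variable, with $u_j$ for its positive literal and $w_j$ for its negative literal.
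- Each clause has a gate with $a$ equal to $1$ minus the sum of the variables of its distinct literals.
- The output gate $o$ has $a_o=1-\sum_j u_j$, summed over the clause gates.

Add the constraint $\sigma u_o=0$, with $\sigma\in(0,1]$ chosen below. Let $\xi$ range over the simplex $\{\xi\ge-2\cdot\mathbf 1,\ \mathbf 1^T\xi\le2p\}$, which contains $[-2,2]^p$. The right hand side $b$ is an injective affine function of $\xi$. We may take $L=36N^2\ge\|A\|_F^2$.

Let $x^\circ$ be obtained by setting $u_j=\max\{a_j,0\}$ and $w_j=\max\{-a_j,0\}$ in order. At $x^\circ$, chain gates have $|a_j|\le p4^r$, so all gates have $|a_j|\le C:=M+3p4^r$. The objective is

$$f(x)=\tfrac12\|x\|^2+\sum_jc_j(u_j+w_j),$$

where $c_o=C$, $c_j=3C$ for clause gates, and $c_j=9MC\cdot13^{r-l}$ for the $l$-th gate of a chain.

The problem is feasible for every $\xi$. To see this, start from $x^\circ$, raise both variables of one clause gate by one, and recompute the output gate. This also gives an integer bound $\bar f\ge f^*(b)$ of polynomial length, independent of $\sigma$ and $\xi$.

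*Multipliers.* Omit the last constraint. We show that $x^\circ$ is then optimal, with a multiplier satisfying $|\lambda_j^\circ|\le3c_j$. The partial derivatives of the Lagrangian in $u_j$ and $w_j$ are

$$u_j+c_j+\lambda^\circ_j-S_j\qquad\text{and}\qquad w_j+c_j-\lambda^\circ_j-S_j',$$

where $S_j$ and $S_j'$ collect the contributions of later gates.

Proceed by backward induction. The bounds for later gates give $|S_j|,|S_j'|\le c_j$. Indeed, these contributions vanish for the output gate and are at most $3C$ for a clause gate. They are at most $9MC$ at the end of a chain, and at most $9MC+12c_j/13\le c_j$ elsewhere in a chain.

So the two derivatives have a nonnegative sum. Choose $\lambda_j^\circ$ to make the first vanish if $a_j\ge0$, and the second otherwise. The optimality conditions then hold, and $|\lambda_j^\circ|\le|a_j|+2c_j\le3c_j$.

Put $R=3N\max_jc_j$ and $k=24NR=O(N^4\,52^r)$. Choose $1/\sigma$ to be an integer of polynomial length exceeding both $2^{m+1}R$ and $4(k+1)\bar f$.

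*Unsatisfiable formulas.* For any $\xi$, declare variable $j$ true if $a_j>0$ at $x^\circ$. Some clause is false, and its gate has $u=1$. Hence $u_o^\circ=0$, and $(\lambda^\circ,0)$ is a multiplier of the full problem. Therefore $\Delta_0\le R$ and $i^*_{\min}\le k$.

*Satisfiable formulas.* The map $a\mapsto4|a|-6$ sends each of $[1,2]$ and $[-2,-1]$ onto $[-2,2]$. Working backwards along the chains, we find $\xi\in[-2,2]^p$ for which all chain gates have $|a_j|\ge1$, with the signs of a satisfying assignment. Then $u_o^\circ=1$.

Every feasible point of the full problem has $u_o=0$, so strong convexity gives $f^*(b)\ge f(x^\circ)+\frac12$. Also $d(\lambda;b)\le f(x^\circ)+\sigma\|\lambda\|$. Hence

$$\Gamma(b,\lambda)\ge\tfrac12-\sigma\|\lambda\| .$$

It follows that $\Delta_0\ge1/(2\sigma)>2^mR$. Since $d(0;b)=0$, estimate (5) gives $\|\lambda_k\|\le(k+1)\bar f$. So $\Gamma(b,\lambda_k)>1/4$, and $k$ is not a lower iteration bound.

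*Conclusion.* Taking $p=1$ proves 1, and taking $r=1$ proves 2. For fixed $p$, a test as in 3 would decide formulas with $n_0$ variables in time $2^{6\gamma n_0}$ times a polynomial, because $52<2^6$. The exponential time hypothesis (Impagliazzo and Paturi 2001) excludes this for some $\gamma>0$, which does not depend on $p$. □

## 5 Discussion

The questions of Richter et al can now be answered as follows. For exact multipliers, no encoding makes their theorem apply in general (Remark 2). For approximate multipliers, the analysis needs no encoding, and the required multiplier exists with an explicit bound (Theorem 2). On a simplex, their iteration bound can be matched or improved without computing $\Delta_d$ (Theorem 3). If $\Delta_d$ is finite, this also holds for the best affine initialization (Theorem 4).

The results have limits. The constants in Theorem 3 are large, and we have not tested the procedure numerically. The certificate concerns dual suboptimality and does not exploit linear convergence, so it can still greatly exceed the true iteration count. The count in terms of $i^*_{\min}$ alone is proved only for $K=0$.

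Two questions remain open. One is whether the exponent $p$ can be lowered by a constant factor for explicitly given quadratic programs. The other is whether Theorem 4 extends to $\delta>0$, where the sampled parameters depend on the initialization.
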